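\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\bt}{\boldsymbol\theta}

\title{The Correlation Threshold for Bayesian Nash Equilibrium Seeking in Non-monotone Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian aggregative games with $m$-dimensional actions, in which each cost gradient is strongly monotone and Lipschitz in the player's own action and Lipschitz in the average action. The game itself need not be monotone, and the types need not have a joint density. Let $\kappa$ be the ratio of the coupling constant to the monotonicity modulus, and let $\rho$ bound the correlation of the types. Up to a factor depending only on $m$, we determine the largest $\kappa$ that guarantees a Bayesian Nash equilibrium (BNE) for all such priors and all numbers of players. It is $\rho^{-3/4}\log^{-1/4}(e/\rho)$ for $m\le3$, $\rho^{-3/4}\log^{-1/2}(e/\rho)$ for $m=4$, and $\rho^{-1/2-1/m}$ for $m\ge5$. Below this threshold, a distributed algorithm with exact reply and inner-product oracles finds an ex ante $\epsilon$-BNE. For fixed game constants its number of rounds is polynomial in $1/\epsilon$, uniformly in the number of players and the type spaces. A constant factor above the threshold, we construct a game with no $\epsilon$-BNE for some $\epsilon>0$.

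\medskip\noindent\textbf{Keywords}: aggregative games, Bayesian games, maximal correlation, equilibrium existence, distributed algorithms
\end{abstract}

\section{Introduction}
In an aggregative game, a player is affected by the others only through the average of all actions. This structure suits distributed computation, and under monotonicity conditions there are well-established network algorithms for the Nash equilibrium \cite{koshal,liang}.

With incomplete information \cite{harsanyi}, a strategy becomes a function of a private type. Zhang, Chen and Qin \cite{zcq} studied distributed seeking of a Bayesian Nash equilibrium (BNE) in aggregative games with continuous types. They identified the main obstacle: the strategy set is not compact, so the problem must be reduced to finite dimension. They discretized the types, assuming a joint density, and applied a distributed gradient method. Their convergence proof uses strict monotonicity of the game, which convexity of the individual costs does not supply (Remark \ref{rem_model}).

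Existing remedies for non-compactness restrict either the prior or the costs. Milgrom and Weber \cite{mw} proved existence when the prior is absolutely continuous with respect to the product of its marginals, while \cite{guo,meirowitz} used equicontinuity of best responses and \cite{huang} proved convergence of discretizations. On the side of the costs, Vives \cite{vives} used supermodularity, Ui \cite{ui} used monotonicity, and Su and Xu \cite{su} recently used contraction of the best response. Some restriction is necessary. Following \cite{hellman,simon}, Simon and Tomkowicz \cite{st} found a game without ex ante approximate equilibria, and approximate equilibria of finite Bayesian games are PPAD-hard to compute \cite{rubinstein}.

However, these results do not use the fact that averaging damps the fluctuations of weakly correlated players. It is therefore natural to ask how much compactness aggregation provides by itself. Let $\kappa$ measure the strength of the coupling and $\rho\in(0,1]$ the correlation of the types, as defined below. Contraction and monotonicity follow from the game constants only when $\kappa$ is at most about $1$, and an elementary averaging argument gives existence for $\kappa<\rho^{-1/2}$ (Remark \ref{rem_easy}). We show that the true threshold has the order
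\begin{equation}\label{eq_threshold}
\kappa_m(\rho)=\frac1{\sqrt\rho\,\psi_m(\rho)},\qquad
\psi_m(\rho)=\begin{cases}
\rho^{1/4}\log^{1/4}(e/\rho),&m\le3,\\
\rho^{1/4}\log^{1/2}(e/\rho),&m=4,\\
\rho^{1/m},&m\ge5,
\end{cases}
\end{equation}
where $m$ is the dimension of the aggregate. Under the convexity and Lipschitz conditions of Assumption \ref{ass_game}, our contributions are the following.

\begin{itemize}
\item If $\kappa\le c_m\kappa_m(\rho)$, a BNE exists and the set of BNE has finite box dimension. We need no joint density, no continuity in the types, and no monotonicity of the game.
\item In the same range, a distributed algorithm with exact reply and inner-product oracles finds an $\epsilon$-BNE in a number of rounds and arithmetic operations polynomial in $1/\epsilon$. The degree depends on $m$, $\rho$ and a condition number, but not on the number of players or the type spaces.
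\item For every $m$ and $\rho$, some game with $\kappa\le C_m\kappa_m(\rho)$ has no $\epsilon$-BNE for some $\epsilon>0$. It has many players and a singular prior. On its finite-type truncations, methods that build their iterates from past replies need unboundedly many rounds at a fixed accuracy.
\end{itemize}

Several ideas come from elsewhere. The upper bound combines Dorronsoro's theorem \cite{dorronsoro} with a tensoring argument from the study of unique games on expanders \cite{akk,brs}. The passage from coverings to dimension is as in \cite{mane}. The algorithm uses a homotopy, as in \cite{eaves}, and Maurey's sampling argument \cite{pisier}. The counterexample uses a multiscale construction from optimal matching \cite{akt,talagrand}, H\aa stad's dictatorship test \cite{hastad}, and the shift and path constructions of \cite{hpv,kakutani}.

Section \ref{sec_pre} collects preliminaries, and Section \ref{sec_form} states the problem and the main theorem. Section \ref{sec_dis} discretizes the set of replies, and Section \ref{sec_alg} gives the algorithm. Section \ref{sec_cex} constructs the counterexample, and Section \ref{sec_con} concludes.

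\section{Preliminaries}\label{sec_pre}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\Pi_X$ for the projection onto a closed convex set $X$. Let $[n]=\{1,\dots,n\}$, and let $e_1,\dots,e_m$ be the standard basis of $\R^m$. Positive constants $c,C$ depend only on $m$ and may change from line to line. Balls are closed. A ball of radius $a$ in $\R^d$ is covered by at most $(1+2a/b)^d$ balls of radius $b$.

\subsection{Affine approximation}
A cube $Q\subset\R^m$ has side $\ell_Q$ and volume $|Q|$. For a $1$-Lipschitz $g:\R^m\to\R$, let $A_Q$ be its best affine approximation in $L^2(Q)$. Equivalence of norms on affine functions gives $\sup_Q|g-A_Q|\le C\ell_Q$. Dorronsoro's theorem \cite{dorronsoro} (see also \cite{orponen}) states that for every cube $Q'$,
\begin{equation}\label{eq_dor}
\sum_{Q\text{ dyadic subcube of }Q'}\ell_Q^{-2}\int_Q|g-A_Q|^2\le C|Q'|.
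\end{equation}

\subsection{Correlation of types}
Let $\bt=(\theta_1,\dots,\theta_n)$ have law $P$ on a product of standard Borel spaces.

\begin{definition}
The prior $P$ is $\rho$-correlated, $0<\rho\le1$, if for all square-integrable real functions $h_i$,
$$\mathrm{Var}\Big(\frac1n\sum_{i}h_i(\theta_i)\Big)\le\frac\rho n\sum_i\mathrm{Var}\,h_i(\theta_i).$$
\end{definition}

Every prior is $1$-correlated. If every pair of types has maximal correlation \cite{wits} at most $\rho_0$, expanding the variance shows that the inequality holds with $\rho=\rho_0+1/n$.

Let $\iota$ be uniform on $[n]$ and independent of $\bt$, and put $t=(\iota,\theta_\iota)$. A family $B=(B_i(\theta_i))_i$ is then one function of $t$, with aggregate $HB=\frac1n\sum_iB_i(\theta_i)=\E[B|\bt]$. Let $r=\sqrt\rho$. For $A(\bt)$ and $B(t)$ with values in a Euclidean space, the definition gives
\begin{equation}\label{eq_cor}
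\|HB-\E B\|\le r\|B\|,\qquad \E\langle A,B\rangle\le\langle\E A,\E B\rangle+r\|A\|\|B\|.
\end{equation}

\subsection{Graph theory}
Players communicate over time-varying undirected graphs whose union over any $\mathcal B$ consecutive steps is connected. By forwarding, one message from each player reaches everyone within $(n-1)\mathcal B$ steps. We call this exchange a \emph{round}.

\section{Problem Formulation}\label{sec_form}
Player $i\in[n]$ observes $\theta_i$, chooses $x_i\in X_i\subset\R^m$, and pays $f_i(x_i,z,\theta_i)$, where $z=\frac1n\sum_jx_j$. A strategy is a measurable map from types to $X_i$, and $\Sigma$ is the set of profiles, viewed as functions of $t$. Put $EU_i(\sigma)=\E f_i(\sigma_i,H\sigma,\theta_i)$.

\begin{definition}
A profile $\sigma$ is an (ex ante) $\epsilon$-BNE if $EU_i(\sigma)\le EU_i(\sigma_i',\sigma_{-i})+\epsilon$ for all $i$ and $\sigma_i'$. A BNE is a $0$-BNE.
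\end{definition}

\begin{assumption}\label{ass_game}
For each $i\in[n]$,
\begin{enumerate}\renewcommand\labelenumi{(\roman{enumi})}
\item $X_i$ is a nonempty compact convex subset of the unit ball;
\item $f_i$ is measurable and $C^1$ in $(x,z)$, $f_i$ and its gradient are bounded for bounded $(x,z)$, and $x\mapsto f_i(x,w+x/n,\theta_i)$ is convex on $X_i$ for every $w$;
\item $F_i=\nabla_xf_i+\frac1n\nabla_zf_i$ is $\mu$-strongly monotone and $D$-Lipschitz in $x\in X_i$, and $L$-Lipschitz in $z\in\R^m$.
\end{enumerate}
\end{assumption}
The \emph{coupling} is $\kappa=L/\mu$. The unit ball is only a normalization, since replacing $f_i(x,z,\theta_i)$ by $b^{-2}f_i(bx,bz,\theta_i)$ preserves $\mu,D,L$.

\begin{remark}\label{rem_model}
We use the realized average, whereas \cite{zcq} defines the aggregate as its conditional expectation given the average type. Assumption \ref{ass_game} does not make the game monotone. For $n\ge5$ the costs $x^2/2-2xz$ on $[-1,1]$ satisfy it, and the constant profiles $0$, $1$ and $-1$ are all equilibria.
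\end{remark}

For $x\in\Sigma$ and $Z\in L^2(P;\R^m)$, let $G_x(Z)(t)=\E[F_\iota(x(t),Z(\bt),\theta_\iota)\,|\,t]$. The map
\begin{equation}\label{eq_pg}
x\mapsto\Pi_\Sigma\big(x-\mu D^{-2}G_x(Z)\big)
\end{equation}
is a contraction with factor $q=(1-\mu^2/D^2)^{1/2}$. Its fixed point $\cR(Z)$ is the \emph{reply} to $Z$. The $i$-th component of the reply involves only $P$, $Z$ and player $i$'s own data. Strong monotonicity shows that $\cR$ and $T=H\circ\cR$ are $\kappa$-Lipschitz.

\begin{lemma}\label{lem_regret}
The profile $\cR(Z)$ is a $2L\|T(Z)-Z\|$-BNE. The BNE are exactly the profiles $\cR(Z)$ with $T(Z)=Z$.
\end{lemma}
\begin{proof}
The reply $\sigma=\cR(Z)$ is characterized by $\E\langle F_i(\sigma_i,Z,\theta_i),\sigma_i'-\sigma_i\rangle\ge0$ for all $i,\sigma_i'$. By convexity,
$$EU_i(\sigma_i',\sigma_{-i})-EU_i(\sigma)\ge\E\langle F_i(\sigma_i,T(Z),\theta_i),\sigma_i'-\sigma_i\rangle\ge-2L\|T(Z)-Z\|.$$
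Conversely, the first-order conditions of a BNE say that $\sigma=\cR(H\sigma)$.
\end{proof}

\begin{problem}
For which $(\kappa,\rho)$ does every such game have a BNE, and when can the players approximate one with an effort that does not depend on the type spaces?
\end{problem}

\begin{theorem}\label{thm_main}
For every $m\ge1$ there are $c_m,C_m>0$ such that the following hold for all $\rho\in(0,1]$.
\begin{enumerate}\renewcommand\labelenumi{(\alph{enumi})}
\item Let Assumption \ref{ass_game} hold, let $P$ be $\rho$-correlated, and let $\kappa\le c_m\kappa_m(\rho)$. Then the set of BNE is nonempty, compact and of finite box dimension in $L^2$. Given oracles for replies and for inner products of aggregates, Algorithm \ref{alg} returns an $\epsilon$-BNE within $(2+L/\epsilon)^{C_*}$ rounds, oracle calls per player and arithmetic operations. Here $C_*$ depends only on $m$, $\rho$ and $D/\mu$.
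\item There is a game satisfying Assumption \ref{ass_game}, with atomless types, a $\rho$-correlated prior, $D/\mu\le4$ and $\kappa\le C_m\kappa_m(\rho)$, that has no $\epsilon$-BNE for some $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem_easy}
If $\kappa\sqrt\rho<1$, then by \eqref{eq_cor} the map $Z\mapsto z+T(Z)-\E T(Z)$ is a contraction for each $z\in\R^m$, and Brouwer's theorem in $z$ gives a BNE. Theorem \ref{thm_main} improves this range by a factor of order $1/\psi_m(\rho)$. The gain arises because, outside finitely many directions, the reply is damped as well as the average.
\end{remark}

\section{Discretization}\label{sec_dis}
In this section we discretize the set of replies rather than the set of types. Throughout, $P$ is $\rho$-correlated, $r=\sqrt\rho$ and $\psi=\psi_m(\rho)$. The first lemma places the values of all Lipschitz functions at given points near one small ellipsoid.

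\begin{lemma}\label{lem_ell}
For an integer $K\ge0$, let $S_K=\sum_{k=0}^K(K-k+1)2^{(m-4)k}$ and $e_*(z)=\min\{|z|,2^{-K}(1+|z|^2)\}$. To any $z_1,\dots,z_d\in\R^m$ one can measurably assign a positive semidefinite matrix $M$ with $|M|^2\le CS_K$ such that
$$\sum_ag(z_a)y_a\le C\Big(\sum_a|z_a|^2\Big)^{1/2}(y^TMy)^{1/2}+C\sum_ae_*(z_a)|y_a|$$
for all $y\in\R^d$ and all $1$-Lipschitz $g$ with $g(0)=0$.
\end{lemma}
\begin{proof}
First consider $N\ge1$ points in the half-open unit cube $Q_0$ centered at $0$. Let $Q$ range over its dyadic subcubes of generations $0,\dots,K'$. Put $\Delta_{Q_0}=A_{Q_0}$, and $\Delta_Q=(A_Q-A_{\hat Q})1_Q$ if $Q$ has parent $\hat Q$. Then $|g-\sum_Q\Delta_Q|\le C2^{-K'}$ on $Q_0$. Write
$$\Delta_Q=\ell_Q\sum_{p=0}^mc_{Qp}\phi_{Qp},$$
where $\phi_{Q0}=1_Q$ and the other $\phi_{Qp}$ are the coordinates on $Q$, rescaled to $[0,1]$ and extended by zero. On $Q$, the function $\Delta_Q$ is the orthogonal projection of $g-A_{\hat Q}$ onto the affine functions. So \eqref{eq_dor} shows that $c_Q^2=\sum_pc_{Qp}^2$ satisfies $\sum_{Q\subseteq Q'}c_Q^2|Q|\le C|Q'|$ for every $Q'$.

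Let $\nu_Q$ be the fraction of the points that lie in $Q$, let $d_Q=\max\{1,\nu_Q/|Q|\}$, and let $\vartheta=1-1/(2m)$. The maximal cubes with $d_Q>s$ have total volume at most $\min\{1,1/s\}$. Thus
$$\sum_Qc_Q^2|Q|d_Q^\vartheta\le C\int_0^\infty s^{\vartheta-1}\min\{1,1/s\}\,ds\le C.$$
Identify $\phi_{Qp}$ with its vector of values at the points, and define
$$M'=\frac1N\sum_{Q,p}w_Q\phi_{Qp}\phi_{Qp}^T,\qquad w_Q=\frac{\ell_Q^2}{|Q|d_Q^\vartheta}.$$
This matrix does not depend on $g$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_cube}
\sum_ag(z_a)y_a\le C\sqrt N(y^TM'y)^{1/2}+C2^{-K'}\sum_a|y_a|.
\end{equation}
Only nested cubes interact, so $|M'|^2\le C\sum_{Q'\subseteq Q}w_Qw_{Q'}\nu_{Q'}^2$. Let $Q\supseteq Q'$ have generations $k\le l$. Since $\nu_{Q'}/|Q'|\le d_{Q'}\le2^{m(l-k)}d_Q$ and $d_Q^{1-2\vartheta}\le1$,
$$w_Qw_{Q'}\nu_{Q'}^2\le\nu_{Q'}\frac{\ell_Q^2\ell_{Q'}^2}{|Q|}d_{Q'}^{1-\vartheta}d_Q^{-\vartheta}\le\nu_{Q'}2^{(m-4)k}2^{-3(l-k)/2}.$$
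Summing gives $|M'|^2\le C\sum_{k=0}^{K'}2^{(m-4)k}$.

Now take arbitrary points. For each integer $j$ with $|j|\le K$, apply \eqref{eq_cube} to the points with $2^j\le|z_a|<2^{j+1}$, rescaled by $2^{-j-2}$, with $K'=K-|j|$. In the original scale the error at such a point is at most $C2^{j+|j|-K}\le Ce_*(z_a)$. At all other points, $|g(z_a)|\le|z_a|=e_*(z_a)$. Let $M$ be block diagonal, with these matrices $M'$ as its nonzero blocks. Then $|M|^2\le CS_K$, and Cauchy--Schwarz over $j$ proves the inequality.
\end{proof}

The next lemma is the source of the factor $\psi$.

\begin{lemma}\label{lem_width}
Let $g(z,\bt,t)$ be real, measurable, $1$-Lipschitz in $z\in\R^m$ and zero at $z=0$. Put $\Gamma(W)=\E[g(W(\bt),\bt,t)|t]$. Then the set $\{\Gamma(W):\|W\|\le1\}$ lies within distance $C\psi$ of a subspace of dimension less than $d=\lceil\rho^{-2}\rceil$.
\end{lemma}
\begin{proof}
Suppose it lies within distance $\Delta$ of no such subspace. Greedy selection and Gram--Schmidt give $W_1,\dots,W_d$ in the unit ball and orthonormal functions $y_1(t),\dots,y_d(t)$ with $\E[\Gamma(W_a)y_a]>\Delta$. Let $M(\bt)$ be the matrix of Lemma \ref{lem_ell} for the points $W_a(\bt)$. Let $v(\bt)=(\sum_a|W_a|^2)^{1/2}$, so that $\|v\|\le\sqrt d=\|y\|$. Then
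\begin{equation}\label{eq_two}
d\Delta\le C\,\E[v(y^TMy)^{1/2}]+C\sum_a\E[e_*(W_a)|y_a|].
\end{equation}
We have $\E e_*(W_a)\le2^{1-K}$ and $\|e_*(W_a)\|\le1$. By \eqref{eq_cor}, the last sum is at most $d(2^{1-K}+r)$.

Put $Y(t)=yy^T/|y|$, with $Y=0$ where $y=0$. For a unit vector $w$, $w^T(\E Y)w\le\E|\langle w,y\rangle|\le1$. Also $\mathrm{tr}\,\E Y=\E|y|\le\sqrt d$. Hence $|\E Y|\le d^{1/4}\le r\sqrt d$, while $\|Y\|=\sqrt d$. Since $vM$ is a function of $\bt$ and $Y$ is a function of $t$, \eqref{eq_cor} gives
$$\E\langle vM,Y\rangle\le2r\sqrt d\,\|vM\|\le Crd\sqrt{S_K}.$$
Therefore
$$\E[v(y^TMy)^{1/2}]\le(\E\,v|y|)^{1/2}(\E\langle vM,Y\rangle)^{1/2}\le Cd\sqrt r\,S_K^{1/4}.$$
So \eqref{eq_two} yields $\Delta\le C(\sqrt rS_K^{1/4}+2^{-K}+r)$. Take $K=\lceil\log_2(1/\rho)/\max\{m,4\}\rceil$. In the three cases of \eqref{eq_threshold}, $S_K$ has order $K+1$, $(K+1)^2$ and $2^{(m-4)K}$, respectively. In each case $\Delta\le C\psi$.
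\end{proof}

\begin{theorem}\label{thm_cover}
Let Assumption \ref{ass_game} hold and let $\kappa\le c_m\kappa_m(\rho)$, with $c_m$ small enough. There is $N_0=N_0(m,\rho,D/\mu)\ge2$ such that:
\begin{enumerate}\renewcommand\labelenumi{(\alph{enumi})}
\item $T$ maps every ball of radius $\delta$ into a union of $N_0$ balls of radius $\delta/8$;
\item for $\lambda\in[0,1]$ and $a>0$, the set $E_{\lambda,a}=\{Z:\|Z\|\le1,\ \|Z-\lambda T(Z)\|\le a\}$ is covered by at most $\max\{1,a^{-\log_2N_0}\}$ balls of radius $3a$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathbb B$ be the ball with center $Z_0$ and radius $\delta$, and fix $x\in\Sigma$. Apply Lemma \ref{lem_width} to each coordinate of
$$(L\delta)^{-1}\big[F_\iota(x(t),Z_0(\bt)+\delta z,\theta_\iota)-F_\iota(x(t),Z_0(\bt),\theta_\iota)\big].$$
The set $G_x(\mathbb B)-G_x(Z_0)$ thus lies within $C\psi L\delta$ of a subspace of dimension at most $md$, and its elements have norm at most $L\delta$. So $G_x(\mathbb B)$ has a $C\psi L\delta$-net $\mathcal C_x$ with at most $N_1=(1+2/\psi)^{md}$ points.

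Define $\mathcal N_0=\{\cR(Z_0)\}$ and $\mathcal N_{j+1}=\{\Pi_\Sigma(x-\mu D^{-2}w):x\in\mathcal N_j,\ w\in\mathcal C_x\}$. Let $\delta_j=\sup_{Z\in\mathbb B}\mathrm{dist}(\cR(Z),\mathcal N_j)$. Then $\delta_0\le\kappa\delta$, and the contraction \eqref{eq_pg} gives
$$\delta_{j+1}\le q\delta_j+C\mu D^{-2}\psi L\delta.$$
Since $1-q\ge\mu^2/(2D^2)$, we get $\delta_j\le(q^j+C\psi)\kappa\delta$. Choose $j$ with $q^j\le\psi$. Then $\cR(\mathbb B)$ is covered by at most $N_1^j$ balls of radius $b=C\psi\kappa\delta$.

By \eqref{eq_cor}, $H$ maps each of these balls to within $rb$ of an $m$-dimensional ball of radius $b$. The image is therefore covered by at most $(1+2/r)^m$ balls of radius $2rb$. Finally, $2rb=2C\delta\kappa/\kappa_m(\rho)\le\delta/8$ when $c_m$ is small. This proves (a).

By (a), a cover of $E_{\lambda,a}$ by $N$ balls of radius $\delta>3a$ gives a cover by $N_0N$ balls of radius $\delta/8+a\le\delta/2$. Starting from the unit ball and halving the radius proves (b).
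\end{proof}

\section{Distributed algorithm}\label{sec_alg}
The algorithm does not need to know the nets of Theorem \ref{thm_cover}. It explores approximate solutions of $Z=\lambda T(Z)$, starting from $Z=0$, and the nets only bound the length of the exploration.

Let $\bar\kappa=\max\{1,\kappa\}$, $\eta=\min\{1/2,\epsilon/(6\bar\kappa L)\}$, $k=\lceil64\bar\kappa^2\rceil$ and $J=\lceil4/\eta\rceil$. Given a finite set $\cS$ of queried points, a \emph{candidate of level} $\lambda\in\{0,1/J,\dots,1\}$ is a point
\begin{equation}\label{eq_cand}
Z=\frac\lambda k\sum_{j=1}^kT(Z_j),\qquad Z_j\in\cS,\quad\|Z-Z_j\|\le3\eta\quad(j\in[k]),
\end{equation}
with repetitions allowed. Every candidate satisfies $\|Z\|\le1$ and $\|Z-\lambda T(Z)\|\le3\bar\kappa\eta$.

\begin{algorithm}[h]
\caption{Seeking an $\epsilon$-BNE without monotonicity}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization}: every player sets $\cS=\emptyset$ and $Z=0$, and repeats the following steps.
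\STATE \textbf{Reply and communicate}: player $i$ computes $\cR_i(Z)$ and sends it to the others in one round. Every player records $T(Z)$ and adds $Z$ to $\cS$.
\STATE \textbf{Stop}: if there is a candidate of level $1$, take the first one, $Z$. Player $i$ outputs $\cR_i(Z)$.
\STATE \textbf{Update}: otherwise let $Z$ be the first candidate with $\mathrm{dist}(Z,\cS)>\eta/2$.
\end{algorithmic}
\end{algorithm}

All players list the candidates in the same order. The messages are strategies, and no cost function is transmitted. All distances are computed from the Gram matrix of the observed aggregates.

\begin{proof}[Proof of Theorem \ref{thm_main}(a)]
Firstly, we show that the algorithm can always stop or update. For $Z'\in\cS$ put $w_{Z'}(Z)=(2-\|Z-Z'\|/\eta)_+$, and let $w=\sum_{Z'}w_{Z'}$. The map
$$Z\mapsto\frac{\sum_{Z'}w_{Z'}(Z)T(Z')}{\max\{1,w(Z)\}}$$
is a continuous self-map of the polytope $\mathrm{conv}(\{0\}\cup T(\cS))$, so it has a fixed point $Z^*$. If $w(Z^*)=0$, then $Z^*=0\in\cS$ and $w(Z^*)\ge2$, a contradiction. Thus $Z^*$ equals $\lambda^*=\min\{1,w(Z^*)\}$ times a convex combination of values $T(Z')$ with $\|Z'-Z^*\|<2\eta$.

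These values lie within $2\bar\kappa\eta$ of $T(Z^*)$. The mean of $k$ independent samples from the combination has mean-square error at most $4\bar\kappa^2\eta^2/k\le(\eta/4)^2$. Fix a sample with error at most $\eta/4$, and round $\lambda^*$ down to the grid. This gives a candidate within $\eta/2$ of $Z^*$. If $\lambda^*=1$, it has level $1$. Otherwise every $w_{Z'}(Z^*)<1$, so $\mathrm{dist}(Z^*,\cS)>\eta$ and the candidate is farther than $\eta/2$ from $\cS$.

Secondly, we bound $|\cS|$ at any stage. Let $N(\delta)$ be the least number of balls of radius $\delta$ that cover $\cS$. Theorem \ref{thm_cover}(b) gives $N(9\bar\kappa\eta)\le(J+1)\eta^{-\log_2N_0}$. By Theorem \ref{thm_cover}(a), $T(\cS)$ is covered by $N_0N(\delta)$ balls of radius $\delta/8$. Every point of $\cS$ has the form \eqref{eq_cand}, so replacing each $T(Z_j)$ by a center gives
$$N(\delta/8)\le(J+1)\big(N_0N(\delta)\big)^k.$$
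Apply this $\lceil\log_8(36\bar\kappa)\rceil$ times. Points of $\cS$ are more than $\eta/2$ apart, so $|\cS|\le N(\eta/4)\le\eta^{-C'}$. Since $\kappa\le c_m\kappa_m(\rho)$, the exponent $C'$ depends only on $m,\rho,D/\mu$. Each iteration examines at most $(J+1)|\cS|^k$ tuples, which gives the stated complexity. The output is an $\epsilon$-BNE by Lemma \ref{lem_regret}.

Thirdly, letting $\eta\to0$ produces points $Z^j\in E_{1,a_j}$ with $a_j\to0$. By Theorem \ref{thm_cover}(b) this sequence is totally bounded, and any limit point is a fixed point of $T$. The set of fixed points is closed and lies in every $E_{1,a}$. It is therefore compact, with box dimension at most $\log_2N_0$. The set of BNE is its image under the Lipschitz map $\cR$.
\end{proof}

\section{Counterexample}\label{sec_cex}
In this section we prove Theorem \ref{thm_main}(b). Each type will contain an infinite sequence of bits. We first show that coupling of order $\kappa_m(\rho)$ lets players pass the instruction ``play bit number $j$'' through the aggregate. We then write equations that force $j$ to increase forever, and realize them as a game. From now on, $r>0$ is a parameter that is small in terms of $m$, and $\psi=\psi_m(r^2)$.

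\subsection{Passing a coordinate through the aggregate}
\begin{lemma}\label{lem_code}
There are a symmetric random vector $\xi\in\R^m$, an independent finite-valued label $\zeta$, functions $h_\zeta:\R^m\to[-1,1]$ and smooth $1$-Lipschitz functions $g_\zeta:\R^m\to\R$ such that:
\begin{enumerate}\renewcommand\labelenumi{(\alph{enumi})}
\item each coordinate of $\xi$ has variance at most $1$ and modulus at most $1/r$, and $g_\zeta(z)=0$ for $|z|>3m/r$;
\item $\E_\xi h_\zeta(\xi)=0$ for every $\zeta$, and $\E_\zeta h_\zeta=\E_\zeta g_\zeta=0$ pointwise;
\item $\E_{\zeta,\zeta'}(\E_\xi h_\zeta(\xi)h_{\zeta'}(\xi))^2\le r^2$, where $\zeta'$ is an independent copy of $\zeta$;
\item $b(v)=\E[h_\zeta(\xi)g_\zeta(\xi+v)]$ satisfies $b(0)\ge c\psi$ and $|b(v)|\le b(0)$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $J$ and a set $\mathcal K$ of generations as follows.
\begin{itemize}
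\item For $m\le3$, let $J=\lfloor\frac14\log_2(1/r)\rfloor$ and $\mathcal K=\{0\}$.
\item For $m=4$, take the same $J$ and $\mathcal K=\{0,\dots,J-1\}$.
\item For $m\ge5$, let $J=1$ and $\mathcal K=\{\lfloor\frac2m\log_2(1/r)\rfloor\}$.
\end{itemize}
Put $K=|\mathcal K|$ and $\Omega_j=2^{j-2}J^{-1/2}[1,2]^m$ for $j\in[J]$. Let $\xi$ be uniform on $\Omega_j$ with probability $4^{-j}$, uniform on $-\Omega_j$ with probability $4^{-j}$, and $0$ otherwise. It satisfies (a).

Fix a smooth $\phi\ne0$ supported in $(0,1)^m$, with $\int\phi=0$ and $|\phi|,|\nabla\phi|\le1$. For each dyadic subcube $Q$ of $\Omega_j$ of generation $k\in\mathcal K$, let $\phi_Q$ be $\phi$ transplanted to $Q$, and let $\zeta_Q$ be an independent random sign. Define
$$h_\zeta=\sum_Q\zeta_Qa_Q\phi_Q,\quad a_Q=c_0\sqrt r(JK)^{-1/4}2^{j+mk/4},\qquad g_\zeta=K^{-1/2}\sum_Q\zeta_QI_Q\ell_Q\phi_Q.$$
Here $I_Q=1$ if the sum of the terms of $g_\zeta$ from earlier generations has gradient at most $C_0$ throughout $Q$, and $I_Q=0$ otherwise. Then $|\nabla g_\zeta|\le C_0+1$, and (b) holds.

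The gradient of this earlier sum has second moment at most $1$ at the center of $Q$, because its terms are martingale differences. Its Hessian is at most $C/\ell_Q$. So $\Pr(I_Q=1)\ge3/4$ for a suitable constant $C_0$.

We have $|h_\zeta|\le Cc_0\sqrt r\,2^{J+m\max\mathcal K/4}\le Cc_0$. The left side of (c) is at most
$$2\sum_{Q'\subseteq Q}a_Q^2a_{Q'}^2\Pr(\xi\in Q')^2=\frac{2c_0^4r^2}{JK}\sum_{j=1}^J\ \sum_{k\le l\text{ in }\mathcal K}2^{-m(l-k)/2}\le Cc_0^4r^2.$$
A small $c_0$ gives $|h_\zeta|\le1$ and (c). Since $I_Q$ does not depend on $\zeta_Q$, only diagonal terms contribute to $b(0)$:
$$b(0)=K^{-1/2}\sum_Qa_Q\ell_Q\Pr(I_Q=1)\,\E\phi_Q(\xi)^2\ge c\sqrt r\,J^{1/4}K^{-3/4}\sum_{k\in\mathcal K}2^{k(m/4-1)}\ge c\psi.$$
Finally, $b$ is continuous and vanishes for $|v|>2\sqrt m/r$, so $|b|$ has a maximizer $v_0$. Replace $g_\zeta$ by $\pm g_\zeta(\cdot+v_0)/(C_0+1)$, with the sign of $b(v_0)$.
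\end{proof}

Let $y=(y_0,y_1,\dots)$ be independent uniform signs, and let $s$ be independent and uniform on $\{\pm e_1,\dots,\pm e_m\}$. We call these the \emph{standard} laws. A channel from a random state $\omega$ to $y$, or to $(s,y)$, is \emph{weak} if its output has the standard law and $\|\E[h|\omega]\|\le r\|h\|$ for every centered function $h$ of the output. By duality, the same bound holds for centered functions of $\omega$ conditioned on the output.

Take as the state independent copies $\boldsymbol\xi=(\xi_0,\xi_1,\dots)$ of $\xi$. Write $y_S=\prod_{j\in S}y_j$ for finite $S$. We use two channels.
\begin{itemize}
\item \emph{Speaking.} Draw $s$ uniformly, then independent $y_j$ with means $r\langle s,\xi_j\rangle$. Given $s$, the sequence $y$ is standard, and the functions $\E[y_S|\boldsymbol\xi,s]$ are orthogonal with norms at most $r^{|S|}$. Since $s$ is independent of $\boldsymbol\xi$, the channel is weak.
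\item \emph{Listening.} Draw $\zeta$, then independent $y_j$ with means $h_\zeta(\xi_j)$. Given $\zeta$, the sequence $y$ is standard. The functions $\E[y_S|\boldsymbol\xi]$ are orthogonal, with squared norms $\E_{\zeta,\zeta'}(\E_\xi h_\zeta h_{\zeta'})^{|S|}$. This is $0$ for $|S|=1$ and at most $r^2$ for $|S|\ge2$. So the channel to $y$ is weak.
\end{itemize}

For functions $x(y)$ with $|x|\le1$, put $\cM x=\E[s\,x(y)|\boldsymbol\xi]$ under the speaking channel. Then $|\cM x|\le1$, $\|\cM x-\cM x'\|\le r\|x-x'\|$, and $\cM y_j=r\xi_j/m$. The function $\gamma(z,\zeta)=2g_\zeta(mz/r)/b(0)$ vanishes for $|z|>3$ and is Lipschitz with constant
$$\Lambda=\frac{2m}{r\,b(0)}\le\frac C{r\psi}.$$
Since $\psi\ge\sqrt r$, we have $\Lambda r^2\le1/8$ for small $r$.

Let $\chi$ be independent and uniform on $\{\pm e_1,\dots,\pm e_m\}$. For a \emph{gate} $o\in[0,1]$, define under the listening channel
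$$\cD'_ox=\E\big[\gamma(\cM x+5(1-o)\chi,\zeta)\,\big|\,y\big],\qquad\cD_o=\cD'_{\min\{1,2o\}}+\cD'_{(2o-1)_+}.$$
These operators are Lipschitz in $o$, uniformly in $x$, and $\cD'_0=0$. Given $(\zeta,\chi)$, the pairs $(\xi_j,y_j)$ are independent. So Lemma \ref{lem_code}(b) gives $\cD'_oy_j=2y_j\E b(5m(1-o)\chi/r)/b(0)$. At most one of the two gates in $\cD_o$ lies strictly between $0$ and $1$. Hence Lemma \ref{lem_code}(d) gives
\begin{equation}\label{eq_read}
\cD_0=0,\qquad\cD_oy_j=\mathsf d(o)y_j,\qquad\mathsf d(1)=4,\qquad\mathsf d(o)\ge-2.
\end{equation}
Moreover $|\cD_ox-\cD_ox'|\le W:=2\Lambda\E[|\cM x-\cM x'|\,|\,y]$. As both channels are weak,
\begin{equation}\label{eq_err}
\E W\le2\Lambda r\|x-x'\|,\qquad\|W-\E W\|\le2\Lambda r^2\|x-x'\|\le\tfrac14\|x-x'\|.
\end{equation}

\subsection{Equations without approximate solutions}
Let $(Ux)(y)=x(y_1,y_2,\dots)$, so that $Uy_j=y_{j+1}$ and $U^*y_{j+1}=y_j$. Both $U$ and $U^*$ are positive contractions preserving constants and means, so composing with them preserves \eqref{eq_err}. For $|x|\le1$, with $\hat x(S)=\E[xy_S]$, put
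$$\tau(x)=\frac12-\sum_{S\ne\emptyset}2^{-|S|}\hat x(S)^3\ge0.$$
Then $\tau$ is Lipschitz in $L^2$ and $\tau(y_j)=0$. If $\tau(x)<1/4$, Parseval's identity gives a nonempty $S$ with $2^{-|S|}\hat x(S)\ge1/2-\tau(x)$. This $S$ must be a singleton $\{j\}$, and then
\begin{equation}\label{eq_dict}
\|x-y_j\|^2\le4\tau(x).
\end{equation}

The unknowns are functions $A(y),B(y)\in[-1,1]$ and numbers $\lambda\in[0,8]$, $u\in[0,2]$. Define six functions of $\lambda$ by linear interpolation of the following table.
$$\begin{array}{c|ccccccccc}
\lambda&0&1&2&3&4&5&6&7&8\\\hline
\varsigma&1&1&0&0&0&0&0&0&0\\
\alpha&0&1&1&1&1&1&0&0&0\\
\beta&0&0&0&0&0&1&1&1&1\\
k&0&0&0&1&1&1&1&1&0\\
p&1&1&1&1&1&1&1&0&0\\
q&0&0&0&0&1&1&1&1&1
\end{array}$$
Fix $\delta\in(0,1/100]$ with $12\Lambda r\sqrt\delta\le1$. Put $v=(u-1)_+$, $f=\E[Ay_0]$, and
\begin{align*}
\varphi&=ku-1+2(\varsigma+\alpha)f_+,\\
V&=p\,\tau(A)+q\,\tau(B)+pq\big(v\|A-B\|^2+(1-v)\|A-UB\|^2\big)+(1-u)_+.
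\end{align*}
Consider the system
\begin{equation}\label{eq_sys}
\begin{aligned}
A&=\Pi_{[-1,1]}\big(\cD_\varsigma y_0+\cD_\alpha A+\cD_{\beta v}B+U\cD_{\beta(1-v)}B\big),&\qquad u&=\Pi_{[0,2]}(u+\varphi),\\
B&=\Pi_{[-1,1]}\big(\cD_\beta B+\cD_{\alpha v}A+U^*\cD_{\alpha(1-v)}A\big),&\lambda&=\Pi_{[0,8]}(\lambda+\delta-V).
\end{aligned}
\end{equation}
Informally, the solutions of the equations for $A,B,u$ that have $V=0$ form an infinite path starting at $\lambda=0$. As $\lambda$ rises, $A$ is copied to $B$. As $\lambda$ falls, $B$ is copied back with its index increased by one. The equation for $\lambda$ could hold only at the far end of this path.

\begin{lemma}\label{lem_sys}
There is $\epsilon_0>0$ such that no $(A,B,\lambda,u)$ satisfies all equations of \eqref{eq_sys} with $L^2$ error at most $\epsilon_0$.
\end{lemma}
\begin{proof}
Otherwise take a sequence with errors tending to $0$. Pass to a subsequence along which $\lambda$, $u$, $f$, $\tau(A)$, $\tau(B)$, $\|A-B\|$ and $\|A-UB\|$ converge, and let all scalars denote their limits. The scalar equations then hold exactly. The other two hold, with the limiting gates, up to $o(1)$. Write $x\approx x'$ if $\|x-x'\|\to0$. Indices of coordinates may vary along the sequence.

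We use the following \emph{rigidity} property. Suppose that one or both of $A,B$ lie within $3\sqrt\delta$ of coordinates, called their targets. Suppose that the equation of each such unknown has at most two terms with nonzero gate, one of them with gate $1$, and that these terms involve only $y_0$ and such unknowns. Suppose finally that substituting the targets turns each term into $\mathsf d(o)$ times the target of the left side. Then each such unknown $\approx$ its target.

To see this, let $a\le3\sqrt\delta$ be the largest distance to a target. By \eqref{eq_read}, the argument of the projection is the target times a number at least $2$, plus an error. By \eqref{eq_err}, the error is bounded pointwise by some $W$ with $\E W\le4\Lambda ra\le1$ and $\|W-\E W\|\le a/2$. After projection, the error is at most $(W-1)_+\le|W-\E W|$. Hence $a\le a/2+o(1)$.

We claim that $V\le\delta$ implies $V=0$ and $\lambda<8$. If $V\le\delta$, then $u>0$, so $\varphi\ge0$. Also, whenever $k=1$ and $u<2$, we have $\varphi\le0$ and so $u\le1$. Thus $k=1$ implies $v\in\{0,1\}$. There are four cases.

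\emph{Case $\lambda\in[0,2]$.} Here $k=0$, so $\varphi\ge0$ gives $f\ge1/4$. By \eqref{eq_dict}, $A$ is within $2\sqrt\delta+o(1)$ of a coordinate, which must be $y_0$. Rigidity gives $A\approx y_0$. Then $\varphi>0$, $u=2$ and $V=0$.

\emph{Case $\lambda\in[2,4]$.} By \eqref{eq_dict} and rigidity, $A\approx y_j$. We may assume that $j=0$ throughout the sequence or $j\ge1$ throughout. If $j=0$, then $\varphi>0$ and $u=2$. If $j\ge1$, then $f=0$, and $\varphi\ge0$ gives $u\ge1$. This proves $V=0$ for $\lambda\le3$. For $\lambda>3$, either $v=1$ and the equation for $B$ gives $B\approx y_j$, or $v=0$, $j\ge1$ and it gives $B\approx y_{j-1}$. Again $V=0$.

\emph{Case $\lambda\in[4,6]$.} Here $p=q=k=1$ and $\max\{\alpha,\beta\}=1$. The functions $A,B$ are within $2\sqrt\delta+o(1)$ of coordinates $y_j,y_{j'}$. The third term of $V$ forces $j=j'$ if $v=1$, and $j=j'+1$ if $v=0$. Rigidity gives $A\approx y_j$ and $B\approx y_{j'}$. If $v=1$, then $u=2$. If $v=0$, then $f=0$ and so $u\ge1$. Thus $V=0$.

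\emph{Case $\lambda\in[6,8]$.} By \eqref{eq_dict} and rigidity, $B\approx y_j$. Now $\varphi=ku-1\ge0$, so $u\ge1$ and $\lambda<8$. If $\lambda\ge7$, then $p=0$ and $V=0$. If $\lambda<7$, the equation for $A$ gives $A\approx y_j$ when $v=1$, and $A\approx y_{j+1}$ when $v=0$. So $V=0$.

This proves the claim. But $V=0$ forces $\lambda=8$ in the equation for $\lambda$. Hence $V>\delta$, and the same equation forces $\lambda=0$. Then $A\approx\Pi_{[-1,1]}(4y_0)=y_0$, $\varphi=1$, $u=2$ and $V=0$, a contradiction.
\end{proof}

\subsection{Realization as a game}
We use $19$ groups of players. Group $\ell$ will hold a function $x_\ell(y)\in[-R_\ell,R_\ell]$. Three groups, with $R_\ell=1$, hold $A$, $B$ and the \emph{seed} $y_0$. Sixteen groups, with $R_\ell=R:=5/r$, hold scalars: $\lambda$, $u$, and the gates of the $14$ operators $\cD'$ in \eqref{eq_sys}. A scalar with range $[0,2a]$ is represented as $a(1-\E x_\ell/R)$. The gates are given the range $[0,2]$, on which the formula for $\cD'_o$ still makes sense.

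A \emph{probe} consists of a random state $\omega$ and, for each group $\ell$,
\begin{itemize}
\item a weak speaking channel from $\omega$ to $(s,y)$;
\item a listening channel from $\omega$ to $(y,\zeta)$, with $\zeta$ finite-valued, whose $y$-part is weak;
\item a function $\gamma_\ell(z,\zeta)$, smooth and compactly supported in $z\in\R^m$.
\end{itemize}
Its \emph{display} is $Z(\omega)=\sum_\ell\E[s\,x_\ell(y)|\omega]$, computed with the speaking channels. Its \emph{output} to group $\ell$ is $O_\ell(x)=\E[\gamma_\ell(Z,\zeta)|y]$, computed with the listening channel. Its \emph{price} is a positive common Lipschitz constant of the $\gamma_\ell$. Unspecified channels produce fresh standard samples, and unspecified $\gamma_\ell$ are zero.

\begin{lemma}\label{lem_probe}
There are finitely many probes, indexed by $b$ and of total price at most $C/(r\psi)$, such that the equations
\begin{equation}\label{eq_probe}
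x_\ell=\Pi_{[-R_\ell,R_\ell]}\Big(\sum_bO_{b,\ell}(x)\Big)\quad(\ell\ne\mathrm{seed}),\qquad\text{with }x_{\rm seed}=y_0,
\end{equation}
cannot be satisfied with arbitrarily small $L^2$ error.
\end{lemma}
\begin{proof}
Firstly, we realize each $\cD'_ox_\ell$ at price $\Lambda$. The state is $(\boldsymbol\xi,\chi)$. Group $\ell$ uses the speaking channel defined after Lemma \ref{lem_code}. The group holding $o$ gets $s=\chi$ and a fresh $y$ with probability $r$, and a fresh sample otherwise. The display is then $\cM x_\ell+5(1-o)\chi$. The receiving group uses the listening channel and the function $\gamma$ defined there. To apply $U$ we prepend a fresh bit to the listener's sequence, and to apply $U^*$ we delete its first bit.

Secondly, call $\E\prod_{j=1}^Nx_{\ell_j}(y^j)$ a \emph{moment}, where $(y^1,\dots,y^N)$ is a coupling of standard sequences. Products of moments are moments, by taking independent couplings. The sixteen scalars, $f$, $\|A-B\|^2$ and $\|A-UB\|^2$ are affine combinations of moments. So are $\tau(A)$ and $\tau(B)$, because
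$$\sum_S2^{-|S|}\hat x(S)^3=\E[x(y)x(y')x(yy'y'')],$$
where $y,y',y''$ are independent, $y,y'$ are standard, and $y''$ has independent signs of mean $1/2$.

Given a coupling, groups $\ell_j$ and signs $a_j$, take the state $(\chi,y^1,\dots,y^N)$. With probability $r$, a speaker in group $\ell$ picks $j\in[N]$ uniformly and, if $\ell_j=\ell$, receives $(a_j\chi,y^j)$. In all other cases it receives a fresh sample. This channel is weak, and the display is $r\chi N^{-1}\sum_ja_jx_{\ell_j}(y^j)$. Listeners get $\zeta=\chi$ and a fresh $y$. For a polynomial $h$, use the function $h(\langle z,\chi\rangle/r)$, cut off outside the range of the display. The output is the constant
$$\E\,h\Big(N^{-1}\sum_ja_jx_{\ell_j}(y^j)\Big).$$
By polarization, every polynomial in moments is a finite sum of such outputs. The output $\E x_\ell$ has price at most $C/r$.

Thirdly, each scalar $w$ with range $I$ should satisfy $w=\Pi_I(w+\Phi)$. Here $\Phi$ is $\varphi$, or $\delta-V$, or the prescribed value of a gate minus $w$. Each $\Phi$ is a continuous function of finitely many bounded moments. Replace it by a uniformly close polynomial $\tilde\Phi$. By Lemma \ref{lem_sys} and the Lipschitz dependence of $\cD'_o$ on $o$, the enlarged system still has error bounded away from zero if the approximation is close enough.

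For $0<\eta\le1$ and $w\in I$,
$$|w-\Pi_I(w+\eta\tilde\Phi)|\ge\eta\,|w-\Pi_I(w+\tilde\Phi)|.$$
So the error stays bounded away from zero when the equations are replaced by $w=\Pi_I(w+\eta\tilde\Phi)$. For $I=[0,2a]$, this equation is realized by the total output $\E x_\ell-\eta R\tilde\Phi/a$. Its price is at most $C/r$ for small $\eta$. The total price is at most $14\Lambda+C/r\le C/(r\psi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}(b)]
It suffices to treat small $\rho$. Indeed, a $\rho$-correlated prior is $\rho'$-correlated for $\rho'\ge\rho$, and $\kappa_m$ is bounded away from zero. Let $r=\sqrt{\rho/2}$ and fix the probes of Lemma \ref{lem_probe}. Each group has $n_0$ players, and there are three further players called \emph{beacons}, so $n=19n_0+3$. Constants in $O(\cdot)$ do not depend on $n_0$.

\emph{Types.} Nature draws a probe $b$ with probability $p_b$ proportional to its price, and then draws its state $\omega$. Independently given $(b,\omega)$, each group member speaks or listens with probability $1/2$. A speaker's type $(s,y)$ comes from its speaking channel. A listener gets $(y,\zeta_i)$ from its listening channel and a fresh $s$, and its type is again only $(s,y)$. The type is standard given the probe and the player's mode.

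Encode the probe, all modes and all labels as a residue modulo a large integer $N$. The beacons receive numbers in $\{0,\dots,N-1\}$, uniform subject to their sum $\mathsf k$ having this residue. They also receive fresh bit sequences, so that all types are atomless.

Each beacon's type is independent of any other single type. Two group members are conditionally independent given $(b,\omega)$, through weak channels, so their maximal correlation is at most $r^2$. The prior is therefore $\rho$-correlated once $n\ge2/\rho$.

\emph{Costs.} Let $Q$ be a large number. A beacon with number $j$ has action set $[0,nQN]e_1$ and cost $\frac12|x-nQje_1|^2$. A member of group $\ell$ chooses from the ball of radius $R_\ell$. In the seed group its cost is $\frac12|x-sy_0|^2$. In the other groups it is
$$f_i=\tfrac12|x|^2-\langle x,s\rangle g_i(z),\qquad g_i(z)=\sum_{j}\frac2{p_b}\gamma_{b,\ell}\big(38(z-Qje_1),\zeta_i\big).$$
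The sum is over those $j\in\{0,\dots,3N-3\}$ whose residue says that $i$ listens, and $b,\zeta_i$ are read from that residue. Choose $Q>2R$ so large that each term is supported within distance less than $Q/2$ of $Qje_1$.

Then $g_i$ has Lipschitz constant at most $76$ times the total price, and its Hessian is $O(1)$. We have
$$F_i=x-s\,g_i(z)-n^{-1}\langle x,s\rangle\nabla g_i(z).$$
For large $n$, each player's own cost is $\frac12$-strongly convex, and we may take $\mu=1/2$, $D=2$ and $L\le C/(r\psi)\le C\kappa_m(\rho)$.

\emph{Nonexistence.} Suppose $\sigma$ is an $n^{-2}$-BNE. By strong convexity, every strategy is within $O(1/n)$ of the best response in $L^2$. In particular, the beacons contribute $Q\mathsf ke_1+O(1/n)$ to the aggregate.

For a group member $i$ outside the seed group, let $z_i$ be $Q\mathsf ke_1$ plus the contribution of the other group members. Then $g_i(z_i)=0$ unless $i$ listens. When $i$ listens, its $s$ is independent of all other draws. So $\E[g_i(z_i)|\theta_i]$ depends only on $i$'s sequence $y$. The first-order condition gives, in $L^2$,
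$$\sigma_i=s\,x_i(y)+O(1/n),\qquad x_i=\Pi_{[-R_\ell,R_\ell]}\E[g_i(z_i)|\theta_i].$$
In the seed group the same holds with $x_i=y_0$.

Let $x_\ell$ be the average of the functions $x_i$ over group $\ell$. Given $(b,\omega)$, the actions $s\,x_i(y)$ of different players are independent and bounded, and listeners contribute mean zero. Hence $38(z_i-Q\mathsf ke_1)$ differs from the display of probe $b$ by $O(n^{-1/2})$ in $L^2$. A player's type is independent of the probe and of its mode, so
$$x_i=\Pi_{[-R_\ell,R_\ell]}\Big(\sum_bO_{b,\ell}(x)\Big)+O(n^{-1/2}).$$
Averaging over each group solves \eqref{eq_probe} with error $O(n^{-1/2})$. For large $n$ this contradicts Lemma \ref{lem_probe}. Fix such an $n$ and rescale the actions into the unit ball.
\end{proof}

The prior just constructed is singular. The obstruction nevertheless affects finite type spaces, and hence piecewise constant densities, where equilibria do exist. Call a method \emph{reply-driven} if it obtains one reply $\cR(Z)$ per round, and if the values at $\bt$ of each query and of the output depend on $\bt$ only through the values of the replies already obtained. Iterated replies, averaged replies and Algorithm \ref{alg} are examples.

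\begin{corollary}
For every $m$ and $\rho$ there are $\epsilon>0$ and finite-type games $\mathcal G_N$, $N\ge1$, with the following properties. They satisfy Assumption \ref{ass_game} with the same $n,\mu,D,L$, their priors are $\rho$-correlated, and $\kappa\le C_m\kappa_m(\rho)$. Every reply-driven method needs at least $N$ rounds to find an $\epsilon$-BNE of $\mathcal G_N$.
\end{corollary}
\begin{proof}
Let $\mathcal G$ be the game above, which has no $\epsilon$-BNE. In $\mathcal G_N$, each player sees only its bits of index less than $N$. Let $\Xi$ collect the probe, $\chi$, the modes, the labels, the speakers' sampling choices, the vectors $s$ and the beacons' numbers. Let $\mathcal F_j$ be generated by $\Xi$ and all players' bits of index less than $j$.

Given $\Xi$, every player's sequence is standard. Moreover, the bits fall into independent blocks, each containing at most one bit per player, and indices within a block differ by at most one. This holds because each probe acts coordinatewise, apart from shifts by one place in a single direction. So a player's bits of index greater than $j$ are independent of $\mathcal F_j$ and its own bit $j$ taken together.

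Consequently, the reply to an $\mathcal F_j$-measurable query, and the best response to an $\mathcal F_j$-measurable profile, use only bits of index at most $j$. For $j<N$ they are the same in $\mathcal G_N$ and $\mathcal G$. By induction, an output after $j<N$ rounds is $\mathcal F_j$-measurable. It has the same regrets in both games, so it is not an $\epsilon$-BNE.
\end{proof}

\section{Conclusion}\label{sec_con}
For games satisfying Assumption \ref{ass_game}, we determined how much coupling weak correlation can absorb, up to a constant factor in every dimension of the aggregate. Below the threshold, equilibria exist and can be approximated in a number of rounds that is independent of the type spaces. Above it, even approximate equilibria can fail to exist. The polynomial in Theorem \ref{thm_main}(a) has a large degree, and it does not count the cost of integration or the length of a message. Reducing this degree and finding the sharp constants remain open.

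\begin{thebibliography}{99}\small
\bibitem{akt} M. Ajtai, J. Koml\'os and G. Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4, 1984.
\bibitem{akk} S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani and N. Vishnoi. Unique games on expanding constraint graphs are easy. \emph{STOC}, 2008.
\bibitem{brs} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{dorronsoro} J. R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95, 1985.
\bibitem{eaves} B. C. Eaves. Homotopies for computation of fixed points. \emph{Math. Programming} 3, 1972.
\bibitem{guo} S. Guo, H. Xu and L. Zhang. Continuous behavioural function equilibria and approximation schemes in Bayesian games with non-finite type and action spaces. arXiv:1710.04968.
\bibitem{harsanyi} J. C. Harsanyi. Games with incomplete information played by ``Bayesian'' players, I. \emph{Management Sci.} 14, 1967.
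\bibitem{hastad} J. H\aa stad. Some optimal inapproximability results. \emph{J. ACM} 48, 2001.
\bibitem{hellman} Z. Hellman. A game with no Bayesian approximate equilibria. \emph{J. Econom. Theory} 153, 2014.
\bibitem{hpv} M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity} 5, 1989.
\bibitem{huang} L. Huang and Q. Zhu. Convergence of Bayesian Nash equilibrium in infinite Bayesian games under discretization. arXiv:2102.12059.
\bibitem{kakutani} S. Kakutani. Topological properties of the unit sphere of a Hilbert space. \emph{Proc. Imp. Acad. Tokyo} 19, 1943.
\bibitem{koshal} J. Koshal, A. Nedi\'c and U. V. Shanbhag. Distributed algorithms for aggregative games on graphs. \emph{Oper. Res.} 64, 2016.
\bibitem{liang} S. Liang, P. Yi and Y. Hong. Distributed Nash equilibrium seeking for aggregative games with coupled constraints. \emph{Automatica} 85, 2017.
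\bibitem{mane} R. Ma\~n\'e. On the dimension of the compact invariant sets of certain non-linear maps. \emph{Lecture Notes in Math.} 898, 1981.
\bibitem{meirowitz} A. Meirowitz. On the existence of equilibria to Bayesian games with non-finite type and action spaces. \emph{Econom. Lett.} 78, 2003.
\bibitem{mw} P. Milgrom and R. Weber. Distributional strategies for games with incomplete information. \emph{Math. Oper. Res.} 10, 1985.
\bibitem{orponen} T. Orponen. An integralgeometric approach to Dorronsoro estimates. arXiv:1811.01702.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{rubinstein} A. Rubinstein. Inapproximability of Nash equilibrium. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{simon} R. S. Simon. Games of incomplete information, ergodic theory, and the measurability of equilibria. \emph{Israel J. Math.} 138, 2003.
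\bibitem{st} R. S. Simon and G. Tomkowicz. A Bayesian game without $\epsilon$-equilibria. arXiv:1702.02090.
\bibitem{su} Z. Su and H. Xu. Existence and uniqueness theorem of continuous and monotone Bayesian Nash equilibrium and stability analysis. arXiv:2511.15457.
\bibitem{talagrand} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{ui} T. Ui. Bayesian Nash equilibrium and variational inequalities. \emph{J. Math. Econom.} 63, 2016.
\bibitem{vives} X. Vives. Nash equilibrium with strategic complementarities. \emph{J. Math. Econom.} 19, 1990.
\bibitem{wits} H. S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 1975.
\bibitem{zcq} H. Zhang, G. Chen and H. Qin. Bayesian Nash equilibrium seeking for distributed incomplete-information aggregative games. arXiv:2301.04376.
\end{thebibliography}

\end{document}
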